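\documentclass[12pt]{article}
\usepackage[margin=3cm]{geometry}
\usepackage{amsmath,amsthm,amssymb}

\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem{definition}{Definition}
\newcommand{\F}{\mathbb{F}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prb}{\mathbb{P}}
\newcommand{\mB}{\mathcal{B}}
\newcommand{\mR}{\mathcal{R}}
\newcommand{\mY}{\mathcal{Y}}
\newcommand{\mV}{\mathcal{V}}
\newcommand{\mE}{\mathcal{E}}
\newcommand{\mF}{\mathcal{F}}

\title{Treeable Bernoulli Shifts Are Classified by Their Cost}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study non-constant i.i.d.\ marks on a countably infinite group up to orbit equivalence, i.e.\ up to an invertible and equivariant change of the edges and the marks. We assume that the process is treeable, meaning that a spanning tree can be computed equivariantly from the marks. We prove that its orbit equivalence class is then determined by its cost, which is half the mean degree of that tree. The same holds for every ergodic subrelation of its orbit relation. For instance, the nontrivial Bernoulli shifts of the surface group of genus $g\ge 2$ are orbit equivalent to those of the free group of rank $2g-1$. Also, every ergodic subrelation of a nontrivial Bernoulli shift of a free group is hyperfinite or stably orbit equivalent to a Bernoulli shift of a free group.

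The marked Bordenave--Caputo entropy of Delgosha and Anantharam equals $-\infty$ for processes on graphs with cycles. Our theorem shows that a treeable i.i.d.\ process on such a graph is nevertheless a rewiring of a process of Galton--Watson type. A conditional version of their entropy is one of the two main tools. It bounds the number of edges that have to be moved in passing from one Markov approximation to a finer one.
\end{abstract}

\section{Preliminaries and Notation}

We write $\N=\{0,1,\dots\}$, and $\F_r$ for the free group of rank $r\le\infty$. Measure spaces are standard and finite, and the measure is always called $m$. Sets and maps are measurable, and null sets are discarded. For a finite partition $\mathcal P$ we put $H(\mathcal P):=-\sum_{P\in\mathcal P}m(P)\log m(P)$, without normalizing $m$.

\subsection{Relations and Graphs}

A \emph{relation} on $X$ is a measure preserving Borel equivalence relation with countable classes. Two relations are \emph{isomorphic} if a measure preserving bijection matches their classes. A \emph{subrelation} is defined on the same space, while $R|_A$ denotes the restriction of $R$ to a subset $A$. A \emph{partial isomorphism} of $R$ is a bijection between two subsets of $X$ that sends each point to an equivalent point.

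A \emph{graph} $G$ in $R$ is a set of oriented edges between equivalent points. Its \emph{mass} $m(G)$ is the integral of the out-degree. Paths and cycles ignore the orientation, and $R_G$ is the relation of being connected in $G$. A \emph{treeing} of $R$ is a graph without cycles such that $R_G=R$. The \emph{cost} of $R$ is the infimum of $m(G)/m(X)$ over all $G$ with $R_G=R$.

Seen from a random root, a locally finite graph in $R$ is a unimodular random graph \cite{AL}. Two graphs generating the same relation are thus invertible rewirings of one another.

\subsection{Bernoulli Shifts}

Let $\Gamma$ be a countably infinite group and $(L,\lambda)$ a probability space, called the base. The \emph{Bernoulli shift} is the action $(xg)(g'):=x(gg')$ of $\Gamma$ on $(L,\lambda)^\Gamma$. It is \emph{nontrivial} if $\lambda$ is not a point mass, and it is then free and ergodic. We call the points of an orbit \emph{sites}, and regard the mark $x(g)$ as located at the site $xg$. Two actions are \emph{orbit equivalent} if their orbit relations are isomorphic. They are \emph{stably} orbit equivalent if this holds after restricting to sets of positive measure and normalizing.

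\subsection{Results from the Literature}

\begin{itemize}
\item[(A)] (See \cite{KM}.) A relation is \emph{hyperfinite} if it is an increasing union of relations with finite classes. These can be chosen with classes of bounded size, and so as to contain a given subrelation with classes of bounded size. Subrelations and increasing unions of hyperfinite relations are hyperfinite, as are the orbit relations of amenable groups. By Dye's theorem, all ergodic hyperfinite relations on atomless probability spaces are isomorphic, and each is generated by one transformation. In an ergodic relation, any two sets of equal measure are joined by a partial isomorphism. An ergodic relation with infinite classes remains ergodic if its points are given conditionally independent labels.
\item[(B)] (Gaboriau \cite{G1,G2}.) Every treeing attains the cost. A treeable relation with infinite classes has cost $1$ if and only if it is hyperfinite. A treeable free action of an infinite group $\Gamma$ has cost $1+\beta_1^{(2)}(\Gamma)$, where $\beta_1^{(2)}$ is the first $\ell^2$-Betti number.
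\item[(C)] (Tucker-Drob; see \cite{MT}.) If $R_G$ is ergodic, then $G$ has a subgraph $G_0$ such that $R_{G_0}$ is ergodic and hyperfinite.
\item[(D)] (Chifan and Ioana \cite{CI}.) Let $Q$ be a subrelation of the orbit relation of a Bernoulli shift with atomless base. If $Q$ is not hyperfinite, then it is ergodic on some $Q$-invariant set of positive measure.
\item[(E)] (Seward \cite{Se}, Bowen \cite{B5}.) Bernoulli shifts of $\Gamma$ whose bases have the same Shannon entropy are isomorphic. If $\Gamma$ is not amenable, all its nontrivial Bernoulli shifts factor onto one another. Since treeings lift through factor maps, if one of them is treeable then all of them are.
\item[(F)] (Marton \cite{Ma}.) Let $P$ and $Q$ be laws on a product of $r$ finite sets, with $Q$ a product law. They have a coupling in which the expected number of differing coordinates is at most $\sqrt{rD(P\Vert Q)/2}$, where $D$ is relative entropy.
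\end{itemize}

\section{Free Bernoulli Relations}

In this section we introduce the relations that appear in the classification.

Let $S$ be an ergodic hyperfinite relation on an atomless space $Y$. Take a countable set of \emph{colors}, and for each color $c$ two sets $A_c,B_c\subseteq Y$ of the same positive measure. We say that each point of $A_c$ has an \emph{outgoing stub}, and each point of $B_c$ an \emph{incoming stub}, of color $c$.

We grow a random tree whose nodes are $S$-classes. Draw a root from $m$ and lay out its class. For every outgoing stub of color $c$ in this class, independently draw a point from the normalized restriction of $m$ to $B_c$. Lay out the class of that point as a new node, and join the two stubs by an edge. Treat incoming stubs symmetrically, and continue with all unused stubs of the new nodes. This is the recursion that defines the marked unimodular Galton--Watson trees of \cite[Section 2]{DA}, with $S$-classes in place of finite neighborhoods.

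Let $Z$ be the space of outcomes, and let $\mR$ relate two outcomes if they differ by a change of root. Moving the root inside its node preserves the measure. So does moving it across an edge, because the two sides of an edge of color $c$ are independent, with laws that do not depend on which side holds the root. Distinct nodes almost surely carry distinct $S$-classes. Hence $\mR$ is a relation whose classes are copies of the trees just described.

We write $\mY$ for the $\sigma$-algebra on $Z$ generated by the root's point of $Y$. We keep the name $S$ for its lift to $Z$, which is ergodic by (A).

\begin{definition}
A relation isomorphic to such an $\mR$ is a \emph{free Bernoulli relation}. The data consisting of $\mY$, $S$ and the colored edges form a \emph{presentation} of it.
\end{definition}

A treeing of $S$ together with the edges is a treeing of $\mR$. So the cost of $\mR$ is $1+\sum_c m(A_c)/m(Y)$. The following two operations turn a presentation into another presentation of the same $\mR$, with the same $S$.

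\emph{Sliding.} Move the outgoing stubs of a color, or its incoming stubs, by a $\mY$-measurable partial isomorphism of $S$. The edges follow their stubs. This only renames the points at which nodes are attached. By (A), we can slide the stubs of a color to any set in $\mY$ of the right measure, without moving those that are already in it.

\emph{Splitting.} Take a countable partition of $A_c$ into sets $A_i\in\mY$, and give the new color $i$ to the edges with tail in $A_i$. Each incoming stub of color $c$ now carries a label $i$. Given $\mY$, these labels are independent, with probabilities $m(A_i)/m(A_c)$. Enlarge $\mY$ by the labels on the root's node. By (A), $S$ is still ergodic and hyperfinite on the enlarged space. Given its label $i$, an incoming stub is joined to a point drawn from $A_i$. An outgoing stub in $A_i$ is joined to an incoming stub with label $i$, the other labels on that node being independent as before. So we again have a presentation. We may equally split by a partition of $B_c$.

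These operations are variants of the coinduction arguments of Bowen \cite{B2,B3}, and parts 1 and 2 of the next lemma together recover his theorems for free groups.

\begin{lem}\label{lem:basic}
\begin{enumerate}
\item Free Bernoulli relations on probability spaces are isomorphic if they have the same cost $c\in[1,\infty]$. We denote this relation by $\mB_c$.
\item For $2\le r\le\infty$, the orbit relation of a nontrivial Bernoulli shift of $\F_r$ is $\mB_r$.
\item If $R$ is ergodic, $m(A)>0$ and $R|_A$ is free Bernoulli, then $R$ is free Bernoulli. After normalization, the restriction of $\mB_c$ to a set of measure $t$ is $\mB_{1+(c-1)/t}$.
\end{enumerate}
\end{lem}

\begin{proof}
For part 1, split colors until the two presentations have the same list of masses. Identify the two spaces $Y$ by Dye's theorem, and slide the stubs so that they agree. For part 2, let $Y=L^{\mathbb Z}$ record the marks along the first generator, and take one color with $A_c=B_c=Y$ for each other generator.

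For part 3, enlarge the space $Y$ of a presentation of $R|_A$ to an ergodic hyperfinite relation of measure $m(X)$, adding no stubs. The resulting free Bernoulli relation restricts to $R|_A$ on a set of measure $m(A)$. Two ergodic relations on spaces of equal measure are isomorphic if they have isomorphic restrictions, so it is isomorphic to $R$. The same construction gives the last assertion.
\end{proof}

We will apply infinitely many operations in succession. They produce $\sigma$-algebras $\mY_0\subseteq\mY_1\subseteq\cdots$. Let $\mY_\infty$ be their join and $Y_\infty$ the corresponding factor of $Z$, on which $S$ acts. The whole history of every stub of a node is determined by the image of that node in $Y_\infty$.

\begin{lem}\label{lem:limit}
Assume that almost every edge is slid only finitely often, so that it has a final position. Then $S$ and the final edges generate $\mR$. Assume further that, for each final edge, the image in $Y_\infty$ of either endpoint, together with the stub there, determines the image of the other endpoint. Then $\mY_\infty$ is the full $\sigma$-algebra of $Z$.
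\end{lem}

\begin{proof}
Each original edge differs from its final position by finitely many moves within $S$, which proves the first claim. For the second, the image of $z$ in $Y_\infty$ determines the image of its node. By assumption it then determines the images of the adjacent nodes, and by induction those of all nodes, with the histories of their stubs. Undoing the slides recovers the original tree, which is $z$.
\end{proof}

\section{Main Results}

We now state the main theorem and its consequences. We then state the two propositions on which it rests and deduce the theorem from them. The propositions are proved in Sections \ref{sec:real} and \ref{sec:embed}.

\begin{thm}\label{thm:main}
Let $\Gamma$ be a countably infinite group with a treeable nontrivial Bernoulli shift. Let $R$ be the orbit relation of any nontrivial Bernoulli shift of $\Gamma$, or any ergodic subrelation of it. Then $R$ is isomorphic to $\mB_c$, where $c$ is the cost of $R$.
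\end{thm}

The hypothesis cannot be weakened for the full orbit relation, since $\mB_c$ is treeable. It holds for every infinite strongly treeable group, i.e.\ one all of whose free measure preserving actions are treeable. By Conley, Gaboriau, Marks and Tucker-Drob \cite{CGMT}, this covers the infinite finitely generated groups with a planar Cayley graph and the elementarily free groups.

\begin{cor}\label{cor:class}
Let $\Gamma$ and $\Lambda$ satisfy the hypothesis of Theorem \ref{thm:main}. A nontrivial Bernoulli shift of $\Gamma$ is orbit equivalent to a nontrivial Bernoulli shift of $\Lambda$ if and only if $\beta_1^{(2)}(\Gamma)=\beta_1^{(2)}(\Lambda)$. If both numbers lie in $(0,\infty)$, the shifts are stably orbit equivalent.
\end{cor}

The next corollary is an analogue of the Nielsen--Schreier theorem.

\begin{cor}\label{cor:NS}
Every ergodic subrelation of the orbit relation of a nontrivial Bernoulli shift of $\F_r$, $2\le r\le\infty$, is hyperfinite or stably orbit equivalent to a Bernoulli shift of $\F_2$ or $\F_\infty$.
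\end{cor}

Both corollaries follow from Theorem \ref{thm:main}, (B) and Lemma \ref{lem:basic}. As an example, put i.i.d.\ marks from a finite set on the Cayley graph of a surface group of genus $g\ge2$. This process has marked BC entropy $-\infty$, because it is not supported on trees \cite[Theorem 1]{DA}. Corollary \ref{cor:class} says that it is an invertible rewiring of the i.i.d.\ process on the Cayley tree of $\F_{2g-1}$.

Bowen proved that the Bernoulli shifts of a free group are orbit equivalent to one another \cite{B2}, and that they are stably orbit equivalent across finite ranks \cite{B3}; see also \cite{MRV}. He later treated Markov chains over free groups \cite{B4}. These proofs start from a free product decomposition across which the process is independent or Markov. A one-ended group has no such decomposition, and a general subrelation is not given by a Markov rule. It is known that subrelations of treeable relations are treeable \cite{JKL}, and that an ergodic treeable relation of integer cost is generated by a free action of a free group \cite{Hj}. Those results do not identify the action. For group von Neumann algebras, a counterpart of the surface example appears in \cite{Sh}.

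We make no claim about the lengths of the rewired edges. In general they must be unbounded, since bounded orbit equivalence of free group actions preserves Bowen's $f$-invariant \cite{BL}.

\begin{prop}\label{prop:sub}
Every ergodic subrelation of the orbit relation of the Bernoulli shift of $\F_2$ with atomless base is free Bernoulli.
\end{prop}

\begin{prop}\label{prop:embed}
Let $\Gamma$ be a non-amenable group with a treeable nontrivial Bernoulli shift. Then the orbit relation of every nontrivial Bernoulli shift of $\Gamma$ is isomorphic to a subrelation of $\mB_\infty$.
\end{prop}

\begin{proof}[Proof of Theorem \ref{thm:main}]
If $\Gamma$ is amenable, then $R$ is hyperfinite and ergodic, so it is $\mB_1$. Otherwise, Proposition \ref{prop:embed} makes $R$ an ergodic subrelation of $\mB_\infty$. The restriction of a Bernoulli shift of $\F_2$ to a subgroup of infinite rank is again a Bernoulli shift. So, by Lemma \ref{lem:basic}, $\mB_\infty$ is a subrelation of the relation in Proposition \ref{prop:sub}. That proposition and Lemma \ref{lem:basic} complete the proof.
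\end{proof}

Both propositions are proved by building finer and finer finite descriptions of the given process inside a fixed free Bernoulli relation. Splitting a color passes information across edges. When the information received has the wrong law, we correct it by sliding. The main task is to ensure that each edge is slid only finitely often. In Proposition \ref{prop:sub} this is done by an entropy estimate. In Proposition \ref{prop:embed} it is done by choosing the order in which information travels.

\section{A Conditional Version of the Marked BC Entropy}\label{sec:ent}

In this section and the next, $X$ is the Bernoulli shift of $\F_2$ in which each site carries a sequence of independent fair bits. Each orbit is a copy of the Cayley tree. We fix an ergodic subrelation $R$ that is not hyperfinite, since otherwise Proposition \ref{prop:sub} is immediate.

\subsection{Gates and Territories}

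Let $A\subseteq X$ have positive measure. Suppose that, for each class $C$ of $R|_A$, we are given a partition of the orbit containing $C$ into connected cells, each containing exactly one point of $C$. Joining the points whose cells are adjacent gives a treeing $T$ of $R|_A$.

The Cayley edge between two adjacent cells is the \emph{gate} of the corresponding edge of $T$. We orient that edge in the same way as its gate. The \emph{kind} of an edge from $x$ to $xg$ consists of $g$ and the position of the gate on the path from $x$ to $xg$. There are countably many kinds, and a point is the tail of at most one edge of each kind, and likewise the head. Seen from a point $x$, the sets of sites lying beyond its various gates are disjoint, and none contains $x$.

\begin{lem}\label{lem:cells}
We can choose $A$ and $T$ as above so that some $T_0\subseteq T$ with finitely many kinds generates an ergodic hyperfinite relation on $A$.
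\end{lem}

\begin{proof}
First take $A=X$ and, as in \cite{JKL}, assign each site to the nearest point of $C$, breaking ties by a fixed Borel order. These cells are connected. Since $R$ is not hyperfinite, by (A) some subgraph $T'$ with finitely many kinds generates a relation that is not hyperfinite. By (D), it is ergodic on an invariant set $A$ of positive measure.

Now merge the cell of each point of $C$ into that of the nearest point of $C\cap A$, with distance measured in the treeing and ties broken as before. The edges of $T'$ within $A$ survive, with the same kinds. Apply (C) to them.
\end{proof}

Enumerate the kinds. Let $E_n$ consist of the edges of $T\setminus T_0$ of the first $n$ kinds, and let $T_n:=T_0\cup E_n$. The \emph{territory} of $x$ in $T_n$ is the set of sites that do not lie beyond the gate of any edge of $T_n$ at $x$.

\subsection{Codings}

\begin{definition}
A \emph{coding} $\gamma$ of $T_n$ consists of a finite partition $\mV$ of $A$ into \emph{types} and a finite partition $\mE$ of $T_n$ into \emph{colors}. The color of an edge must determine its kind and whether it lies in $T_0$. The type of a point must determine the edges of $T_n$ at that point, with their directions and colors.
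\end{definition}

A type $\tau$ determines the position of the territory relative to the point. Let $\mF_\tau$ be the $\sigma$-algebra generated by the bits in those positions. Define
\[
F(\gamma):=H(\mV)-H(\mE),\qquad
\Psi_n(\gamma):=-\sum_{\tau\in\mV}\int_\tau\log\Prb(\tau\mid\mF_\tau)\,dm-H(\mE).
\]
To see the connection with \cite{DA}, take a unimodular marked tree of bounded degree and mean degree $d$. Assume that the edges at a vertex carry distinct marks towards it, and that the two marks of each edge differ. For the coding by depth $h$ neighborhoods and depth $h$ edge types, $F=J_h+d/2$, where $J_h$ is the functional whose limit is the marked BC entropy. The quantity $\Psi_n$ is obtained from $F$ by conditioning each point on its territory.

We refine codings in two ways. \emph{Adding a label} means refining $\mV$ by a finite-valued function on $A$. A \emph{message} consists of a direction, either tail to head or head to tail, and a finite-valued function $\ell$ on $T_n$ that is determined by the kind of the edge and the type of its sending endpoint. Sending it refines the color of each edge by $\ell$, and the type of each point by all the values that it receives.

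Let $N_h(e)$ consist of the first $h$ bits at the sites within distance $h$ of the midpoint of the gate of $e$. Let $\gamma^h$ be obtained from $\gamma$ by adding the values of the bits in $N_h(e)$ to the color of $e$ and to the types of its endpoints, for every $e\in T_n$.

The monotonicity of $F$ in the next lemma is the computation behind Bowen's splitting inequality \cite{B1}.

\begin{lem}\label{lem:psi}
\begin{enumerate}
\item A message does not increase $F$, and it decreases $\Psi_n$ by at least as much as it decreases $F$.
\item Adding a label increases $\Psi_n$ by the conditional entropy of the label given the type and the bits in the territory.
\item The coding $\gamma^h$ is obtained from $\gamma$ by adding bits of the territory as labels and then sending messages.
\item We have $\Psi_n(\gamma^h)\to0$ as $h\to\infty$, and $\Psi_n(\gamma)\ge0$.
\end{enumerate}
\end{lem}

\begin{proof}
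A message increases $H(\mE)$ by the conditional entropy of $\ell$ given the color. It increases $H(\mV)$ by the conditional entropy of the received values given the type. The second quantity is at most the first, by subadditivity and because the type determines the colors. Next,
\[
F(\gamma)-\Psi_n(\gamma)=\sum_\tau\int_\tau\log\frac{\Prb(\tau\mid\mF_\tau)}{m(\tau)}\,dm .
\]
When the types are refined, this increases by the conditional mutual information between the new type and the bits of the territory, given the old type. This proves part 1. Part 2 is the chain rule.

For part 3, first let each point add those bits of $\bigcup_eN_h(e)$, over its edges $e$, that lie in its territory. In round $r$, each endpoint of $e$ sends the bits of $N_h(e)$ on its own side of the gate that are at distance less than $r$ from it. Such a bit is either in the sender's territory or beyond another of its gates. In the second case it is closer to that gate, so it arrived in an earlier round. After $h+1$ rounds we have $\gamma^h$.

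For part 4, let $k(x)$ count the bits of $\bigcup_eN_h(e)$ outside the territory of $x$. If a bit of $N_h(e')$ lies beyond the gate of another edge $e$ at $x$, then it belongs to $N_h(e)$. So each bit of $N_h(e)$ is counted at exactly one endpoint of $e$, and $\int_Ak\,dm=\int_{T_n}|N_h(e)|\,dm$. The factors $2^{-k(x)}$ and $2^{-|N_h(e)|}$ in the two terms of $\Psi_n(\gamma^h)$ therefore cancel, leaving
\[
\Psi_n(\gamma^h)=-\sum_{\tau\in\mV}\int_\tau\log\Prb(\tau\mid\mF_\tau^h)\,dm+\sum_{c\in\mE}\int_c\log\Prb(c\mid\mF_c^h)\,dm .
\]
Here an edge is identified with its tail, $\mF_c^h$ is generated by the bits of $N_h(e)$, and $\mF^h_\tau$ by $\mF_\tau$ and the bits of $\bigcup_eN_h(e)$. These $\sigma$-algebras increase to the full one, so every term tends to $0$ by martingale convergence. Finally, $\Psi_n(\gamma)\ge\Psi_n(\gamma^h)$ by parts 1--3.
\end{proof}

\subsection{Tiles}

By (A), we can write $R_{T_0}$ as an increasing union of relations $S_k$ whose classes are connected in $T_0$ and, for each $k$, of bounded size. We take $S_0$ to be trivial. The classes of $S_k$ are \emph{tiles}, and the edges of $T_0$ inside a tile are \emph{links}.

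A coding is \emph{adapted} to $S_k$ if the type of a point determines its tile and all the types in it, and the color of a link determines the types of its endpoints. Suppose that the types of a coding determine which edges are links. Sending these types along links until every point has heard from its whole tile then gives an adapted coding. We call this \emph{broadcasting}.

In an adapted coding, the points of a tile have distinct types of a common measure $w_\sigma$, where $\sigma$ denotes the type of the tile. A tile has one link fewer than it has points, so
\begin{equation}\label{eq:tileF}
F(\gamma)=-\sum_\sigma w_\sigma\log w_\sigma-H(\text{colors of the edges that are not links}).
\end{equation}
The ends of edges of $E_n$ that lie in a tile are its \emph{ports}.

\section{Realizing Codings}\label{sec:real}

In this section we prove Proposition \ref{prop:sub}. We fix a free Bernoulli relation $\mR$, called the \emph{model}. Its initial presentation has $m(Y)=m(A)$, and one color for each kind occurring in $T\setminus T_0$, of the same mass as that kind. We also fix a $\mY$-measurable transformation $\theta$ that generates $S$.

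\subsection{Realizations}

A \emph{realization} of an adapted coding of $T_n$ is a presentation of the model, together with a finite subrelation of $S$, whose classes are the \emph{model tiles}, and an assignment of types to the points of $Z$. Both must be $\mY$-measurable, and we require the following.
\begin{itemize}
\item Each type has the same measure in $Z$ as in $A$, and each model tile carries exactly the types of one tile, once each.
\item For each color $c$ in $E_n$ there is a model color whose stubs are at the points where the types prescribe an end of an edge of color $c$.
\item The initial colors for the kinds beyond the $n$-th are untouched.
\end{itemize}
No model edges correspond to the edges of $T_0$ between tiles. When we pass from one realization to another, the new types always refine the old ones, and the new model tiles are unions of old ones.

In an \emph{indexed realization}, a color $c$ may instead be represented by finitely many model colors $i$, whose masses $m(i)$ add up to $m(c)$. Each port carries one of them, called its \emph{index}. We require that, given the type of a model tile, the indices at its ports be independent, with probabilities $m(i)/m(c)$.

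Call a refinement of an adapted coding \emph{free} if it is adapted to the same tiles and leaves the colors of $E_n$ unchanged. Since $Y$ is atomless, a free refinement can be realized without sliding, and independently of the indices.

The first lemma enlarges the tiles. It is a version of the copying step in the proof of Dye's theorem.

\begin{lem}\label{lem:tiles}
Let a realization of $\gamma$, a set $B\in\mY$ and $\eta>0$ be given. The following holds for all large $k$. Every refinement of $\gamma$ that is adapted to $S_k$ and has the same colors on $E_n$ can be realized without sliding, in such a way that $B$ is within measure $\eta$ of a union of types, and $z$ and $\theta z$ lie in the same model tile outside a set of measure $\eta$.
\end{lem}

\begin{proof}
Choose a $\mY$-measurable subrelation $Q\subseteq S$ with classes of bounded size that contains the model tiles, and contains $(z,\theta z)$ outside a set of measure $\eta/2$. The \emph{pattern} of a $Q$-class lists its model tiles, with their types and the positions in them that belong to $B$. There are finitely many patterns. Let $q_p$ be the measure of a transversal for the classes of pattern $p$.

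Fix $\delta>0$. The relation $R_{T_0}$ is ergodic, so the reverse martingale theorem shows the following for large $k$. Outside a set of measure $\delta$, the new tile has a size $s$ as large as we like, and it contains at least $(1-\delta)sw_\sigma/m(A)$ old tiles of each type $\sigma$. In each such type of new tile, reserve for every $p$ exactly $\lfloor(1-\delta)sq_p/m(A)\rfloor$ groups of old tiles having the types listed in $p$. The bound just stated allows all the groups to be disjoint.

The total demand for pattern $p$ is at most $q_p$, so we can fill the reserved groups with disjoint sets of $Q$-classes. Fill all other positions with the remaining model tiles of the correct types. The measures match exactly. By (A), we can then assemble the new model tiles within $S$.

For small $\delta$ and large $k$, the reserved groups cover all but $\eta/2$ of the space. On them, the $Q$-classes lie inside new model tiles and the new type determines membership in $B$.
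\end{proof}

\subsection{The Cost of Sending Messages}

\begin{lem}\label{lem:one}
Starting from a realization, send one message along $E_n$ and broadcast. If $F$ decreases by $\Delta$, the new coding can be realized by sliding edges of mass at most $\sqrt{m(E_n)\Delta}$.
\end{lem}

\begin{proof}
Split each color according to the value sent. A model tile of type $\sigma$, with $r_\sigma$ receiving ports, then receives independent values, each with the law of the message given the color. Call their joint law $Q_\sigma$, and let $P_\sigma$ be the law of the values received by a tile of type $\sigma$ in $A$. By \eqref{eq:tileF}, $\Delta=\sum_\sigma w_\sigma D(P_\sigma\Vert Q_\sigma)$.

Give the model tiles new values with law $P_\sigma$, coupled to the received ones as in (F). For each new color, the ports that carry it and the ports that should carry it have the same measure. So we can slide the stubs at which the two values differ. Since $\sum_\sigma w_\sigma r_\sigma=m(E_n)$, the bound follows from the Cauchy--Schwarz inequality.
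\end{proof}

Repeated use of Lemma \ref{lem:one} would give a sum of square roots, which we cannot control. The next lemma gives the square root of the sum. The reason is that an edge which has been slid once can be slid again at no further cost, and such edges can make most of the later corrections.

\begin{lem}\label{lem:many}
Let $\gamma$ be a realized coding in which no tile has two ports of the same color. An \emph{exchange} chooses a color of $\gamma$ in $E_n$, sends along each edge of that color the current types of its two endpoints, and broadcasts. Apply finitely many exchanges and free refinements to $\gamma$, and let $\Delta$ be the total decrease of $F$ during the exchanges. Then the final coding has an indexed realization, reached by sliding edges of mass at most $6\sqrt{m(E_n)\Delta}$.
\end{lem}

\begin{proof}
We maintain an indexed realization in which some indices are declared \emph{kept}. Their edges have never been slid. Let $\kappa(c)$ be the fraction of the mass of the color $c$ that is kept. Initially each color has one index, which is kept.

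Consider an exchange, and a current color $c$ taking part in it. Let $a$ and $b$ range over the types of the tail and of the head. Write $m(a,b)$ for the mass in $A$ of the edges of color $c$ with these types, and $m(a)$, $m(b)$ for its marginals. The new colors are the pairs $(a,b)$ with $m(a,b)>0$. Put
\[
L(a,b):=\frac{m(a,b)\,m(c)}{m(a)\,m(b)} .
\]
Each tile meets at most one participating edge. So, by \eqref{eq:tileF}, the exchange decreases $F$ by $\sum m(a,b)\log L(a,b)$, summed over all the new colors.

In the model, split each kept index of $c$ by the type of the tail and then by the type of the head. The indices are independent of the types, so the kept edges with types $(a,b)$ have mass $\kappa(c)m(a)m(b)/m(c)$. If this exceeds $m(a,b)$, split off the excess, independently of the other indices of the tile, and stop keeping it. The kept mass is now $\kappa(a,b)m(a,b)$, where
\begin{equation}\label{eq:kappa}
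\kappa(a,b):=\min\{1,\kappa(c)/L(a,b)\}.
\end{equation}

Split the remaining model edges of color $c$ into finitely many new indices, and allot these to the pairs $(a,b)$ so that each pair receives mass $(1-\kappa(a,b))m(a,b)$. The ports of type $a$ whose edges are not kept have the same measure as the indices allotted to the pairs $(a,\cdot)$. Divide these ports among those indices, independently of the other indices of the tile. Do the same at the heads, and slide the stubs accordingly.

A participating port of type $a$ now carries the index $i$ with probability $m(i)/m(a)$, for each $i$ belonging to a pair $(a,b)$, independently of the other indices of its tile. The same holds at the heads. Let this index define the new type of the tile. Given the new type, the indices are again independent with the required probabilities. So we have an indexed realization.

It remains to estimate $\kappa$. Choose a random edge of $E_n$ in $A$. Let $L_t$ be the value of $L$ for this edge at the $t$-th exchange, with $L_t=1$ if it does not take part. Given its previous color, $\E L_t^{-1}\le1$. Hence $M_t:=(L_1\cdots L_t)^{-1}$ is a positive supermartingale. At the final time $t$ we have $-\E\log M_t=\Delta/m(E_n)$, and \eqref{eq:kappa} gives $\kappa=M_t/\max_{s\le t}M_s$. By Lemma \ref{lem:max} in Appendix \ref{app:max}, $\E(1-\kappa)\le6\sqrt{\Delta/m(E_n)}$. The edges that are not kept have mass $m(E_n)\E(1-\kappa)$.
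\end{proof}

\begin{lem}\label{lem:index}
Let $\gamma$ have an indexed realization and let $\eta>0$. Then some refinement $\gamma'$ with the same tiles and with $\Psi_n(\gamma')\le\Psi_n(\gamma)+\eta$ has a realization, reached by sliding edges of mass at most $\eta$.
\end{lem}

\begin{proof}
We imitate the indices in $A$. For an edge of color $c$, let $\iota_0$ be a function of a block of bits at its tail, whose law approximates $(m(i)/m(c))_i$. Use disjoint blocks for different colors, so that distinct edges use distinct bits. If the blocks are far enough along the sequence of bits, they are almost independent of the type of a tile. Change $\iota_0$ on a small set to obtain a function $\iota$ that takes each value $i$ on mass exactly $m(i)$.

Add $\iota$ as a label at the tails, send it to the heads, and broadcast, to obtain $\gamma'$. A point lies in its own territory. So, by Lemma \ref{lem:psi}, the increase in $\Psi_n$ can be made arbitrarily small.

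The joint law of the type of a tile and the values of $\iota$ at its ports can be made arbitrarily close, in total variation, to the law of type and indices in the model. Give the ports of the model tiles values having exactly the first law, and agreeing with their indices outside a small set. Then slide the stubs at which the two disagree.
\end{proof}

\subsection{Proof of Proposition \ref{prop:sub}}

Choose $\epsilon_n>0$ with $\sum_n\sqrt{m(E_n)\epsilon_n}<\infty$. Stage $n$ starts from a realization of an adapted coding $\gamma_n$ of $T_n$ with $\Psi_n(\gamma_n)\le\epsilon_n$. For $n=0$ such a realization exists by Lemma \ref{lem:psi}, since $E_0$ is empty and $S_0$ is trivial. At stage $n$ we also choose a set $B_n$ in the current $\sigma$-algebra $\mY$. By a diagonal enumeration, we arrange that each $\sigma$-algebra of the construction has a dense sequence all of whose members occur as $B_n$ infinitely often.

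\underline{Step 1: enlarging the tiles.} Take $k$ large. Add a label recording which edges at a point are links of $S_k$. Next, number the tiles greedily with positive integers, so that tiles joined by an edge of $E_n$ get different numbers. A tile of size $s$ gets a number at most $1+2ns$. Add a label equal to this number at one point of each tile, and to $0$ elsewhere.

As $k\to\infty$, the first label has bounded range and converges in measure to a function of the type. The second label $\ell$ satisfies $\int\log(1+\ell)\,dm\to0$, since the tile sizes tend to infinity. So the conditional entropies of both tend to $0$. After broadcasting, $\Psi_n\le2\epsilon_n$. Realize this coding by Lemma \ref{lem:tiles}, with $B=B_n$ and $\eta=2^{-n}$.

\underline{Step 2: separating the ports.} Send along $E_n$ the type of the tail, and then that of the head, broadcasting each time. Since $\Psi_n\ge0$, each message decreases $F$ by at most $2\epsilon_n$. Realize both by Lemma \ref{lem:one}, and call the resulting coding $\gamma$. Its colors on $E_n$ determine the positions of both endpoints in their tiles, and the numbers of those tiles, which differ. So no tile has two ports of the same color.

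\underline{Step 3: spreading the bits.} Extend $\gamma$ to a coding $\hat\gamma$ of $T_{n+1}$ by giving all the new edges one color and recording their presence in the types. Choose $h\ge n$ with $\Psi_{n+1}(\hat\gamma^h)\le\epsilon_{n+1}/2$.

Returning to $\gamma$, add the territory bits used in part 3 of Lemma \ref{lem:psi}, and broadcast. Then repeatedly perform an exchange for each color of $\gamma$ in $E_n$, and send the types in both directions along $T_0$ and broadcast. After finitely many rounds we reach a coding $\gamma'$ that refines $\gamma^h$. None of these operations increases $\Psi_n$, so the exchanges decrease $F$ by at most $2\epsilon_n$ in total. Lemma \ref{lem:many} gives an indexed realization of $\gamma'$.

\underline{Step 4: adding the next kind.} Take the common refinement of $\gamma'$ and $\hat\gamma^h$, and broadcast. The same coding is obtained from $\hat\gamma^h$ by sending the messages of Step 3 and broadcasting. Hence it satisfies $\Psi_{n+1}\le\epsilon_{n+1}/2$. Its colors on $E_n$ are those of $\gamma'$, so its types can be realized without sliding, independently of the indices. Split the untouched model color of the new kind, if there is one, into the new colors, and slide their stubs into place.

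\underline{Step 5: removing the indices.} Apply Lemma \ref{lem:index} with $\eta=\min\{\epsilon_{n+1}/2,2^{-n}\}$ to obtain $\gamma_{n+1}$ and its realization.

\medskip
Apart from the edges of the new kind, the edges slid in stage $n$ have mass $O(\sqrt{m(E_n)\epsilon_n})+2^{-n}$. By the Borel--Cantelli lemma, almost every edge is slid finitely often, and almost every port is eventually occupied by one fixed edge.

The types of the codings $\gamma_n$ increase and generate the $\sigma$-algebra of $A$. So they define a measure preserving map $\pi:Z\to A$. By the choice of the sets $B_n$, this map generates $\mY_\infty$.

Suppose that a final edge goes from $z$ to $z'$, and that its kind has group element $g$. For all large $n$, the types of $z$ and $z'$ agree with its color, which records the bits in $N_{n-1}$ around the gate. Therefore $\pi(z')=\pi(z)g$. Lemma \ref{lem:limit} now shows that $\pi$ is an isomorphism of measure spaces.

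The map $\pi$ carries the final edges onto $T\setminus T_0$, and the model tiles of each stage onto the tiles of that stage. By Step 1, the model tiles exhaust $S$, while the tiles exhaust $R_{T_0}$. Since $S$ and the final edges generate $\mR$, it follows that $\pi$ carries $\mR$ onto $R|_A$. By Lemma \ref{lem:basic}, $R$ is free Bernoulli. \qed

\section{Embedding a Treeable Bernoulli Shift}\label{sec:embed}

In this section we prove Proposition \ref{prop:embed}. Fix $\Gamma$ as in that proposition, and $h\in(0,\infty]$. By (E), it is enough to treat one base of entropy $h$. We use a sequence of independent bits at each site, the $j$-th bit being $1$ with probability $p_j\in(0,1)$. Let $X$ be this Bernoulli shift and $R$ its orbit relation.

We regard a graph as a subset of $X\times\Gamma$. The pair $(x,g)$ is an edge from $x$ to $xg$, and $g$ is its \emph{offset}. A graph is \emph{local} if it has finitely many offsets and, for each of them, the set of tails depends on finitely many bits.

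\subsection{Local Graphs with Few Cycles}

Choose $p_0$ with entropy less than $h$. By (E) and (C), there are a treeing $T$ and a subgraph $T_0$ generating an ergodic hyperfinite relation, both depending only on the bits with $j=0$. They retain these properties when the other bits are added. By (B), $m(T_0)=1<m(T)$.

A local approximation of $T$ may well have every edge on a cycle. The next lemma remedies this by a random deletion, in the spirit of the minimal spanning forests of \cite{LPS}.

\begin{lem}\label{lem:local}
The remaining $p_j$ can be chosen so that the base has entropy $h$ and there are local graphs $K_n$, $n\ge1$, with the following properties.
\begin{enumerate}
\item For almost every $(x,g)$ and all large $n$, $(x,g)\in K_n$ if and only if $(x,g)\in T$.
\item The sets $C_n$ of edges lying on a cycle of $K_n$ satisfy $\sum_nm(C_n)<\infty$.
\item We have $m(K_n\cup T_0)<m(T)$.
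\end{enumerate}
\end{lem}

\begin{proof}
Choose graphs $T'_n$ increasing to $T$ and depending only on the bits with $j=0$, such that $T_n'$ has a finite number $q_n\ge1$ of offsets and $m(T'_n\cup T_0)<m(T)$. For each $n$, introduce $q_n$ bits with parameter $s_n$, one for each offset. Take the $s_n$ so small that $\sum_nq_ns_n<\infty$ and the total entropy stays below $h$. Then add further bits to bring the entropy up to $h$.

Choose a local graph $G_n$, with the same offsets as $T'_n$ and depending only on the bits with $j=0$, such that $m(G_n\triangle T'_n)\le s_n^2$ and $m(G_n\cup T_0)<m(T)$. Obtain $K_n$ by deleting each edge of $G_n$ independently with probability $s_n$, using the bits introduced for this purpose. Part 3 is clear, and part 1 follows from the Borel--Cantelli lemma.

For part 2 we drop the subscript $n$. Let $f$ be the mass of the edges $e\in G$ whose endpoints are connected in $K\setminus\{e\}$, and let $P$ be the set of such edges that were deleted. This event is independent of the deletion of $e$, so $m(C)=(1-s)f$ and $m(P)=sf$. It suffices to show that $m(P)\le m(G\setminus T)$, because then $m(C)\le s$.

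Let $U$ consist of the edges of $T$ with offsets in a finite set that includes those of $G$, and let $G_U:=G\cap R_U$. Let $P_U$ consist of the deleted edges of $G_U$ whose endpoints are connected in $K\cap G_U$. Then $(G_U\setminus P_U)\cup(U\setminus G_U)$ generates $R_U$. By (B), its mass is at least $m(U)$. This gives $m(P_U)\le m(G_U\setminus U)\le m(G\setminus T)$. As $U$ increases to $T$, the sets $P_U$ increase to $P$.
\end{proof}

We set $K_0:=\emptyset$.

\subsection{A Schedule for Spreading the Bits}

A \emph{state} on a local graph $K$ consists of types and colors of a special form. Every point runs the same finite decision tree on the bits around it. The leaf that it reaches is its \emph{type}, and it \emph{knows} the bits that it has read. The graph $K$ is partitioned into finitely many \emph{colors}. Each color consists of the edges with one offset whose tails lie in one cylinder set, and an edge \emph{knows} the bits that define this cylinder. We require that both endpoints of an edge know every bit that the edge knows, and that the type of a point determine which edges of $K$ meet it. The type then also determines their colors.

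We use two operations on states.
\begin{itemize}
\item In a \emph{read}, we choose $(g,j)$, and every point $x$ learns the $j$-th bit at $xg$, unless it already knows it.
\item In a \emph{send}, we choose a color, a direction, and a bit position relative to the tail. This bit must be unknown to the color, but known to the sending endpoint of every edge of that color. These edges and their receiving endpoints then learn it. There is a \emph{collision} on an edge if the receiver already knew the bit.
\end{itemize}
To \emph{flood} a union of colors is to perform sends until each of its edges knows all that its endpoints knew at the start. Finitely many sends suffice. Indeed, given a color, follow the original decision tree of an endpoint up to the first bit that the color does not know. This bit is known at that endpoint of every edge of the color, so it can be sent.

For a bit $b$ at some site, let $W_b$ be the finite graph formed by the points and edges that know $b$. Each operation adds at most one point and one edge to $W_b$. Let $L\subseteq M$ be graphs, and let $W_b\cap M$ consist of all the points of $W_b$ and those of its edges that lie in $M$. Define $d_b$ to be the number of components of $W_b\cap M$, minus the number of classes left after merging components that meet a common component of $L$. The \emph{defect} $\partial(L,M)$ is the integral of $\sum_bd_b$, the sum being over the bits at one site. It is finite. The following facts are immediate from the definitions.
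\begin{itemize}
\item[(i)] A send along an edge of $L$ does not increase $d_b$. If it is a collision on an edge that lies on no cycle of $M$, it lowers $d_b$ by one.
\item[(ii)] A read, or a send along an edge outside $M$, raises $d_b$ by at most one. It does so only when it adds to $W_b$ a point whose component in $L$ already meets $W_b$. We call such an event \emph{premature}.
\item[(iii)] By first flooding $L$ sufficiently many times, the mass of the premature events in a given operation as in (ii) can be made arbitrarily small. This is because flooding $L$ does not change which of its components meet $W_b$, while every point of such a component eventually learns $b$.
\end{itemize}
In each operation, the bit $b$ and the edge or point concerned differ by a fixed group element. So changes in the defect can be compared directly with masses of edges and points.

Fix an enumeration of the bit positions $\Gamma\times\N$.

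\begin{lem}\label{lem:schedule}
There is a sequence of stages, in which stage $n$ leads from a state on $K_n$ to a state on $K_{n+1}$ by finitely many reads and sends and one change of graph, with the following properties.
\begin{enumerate}
\item Stage $n$ begins with $r$ reads of bits with $j=0$, where $\max\{p_0,1-p_0\}^r\le2^{-n}$. All $r$ bits are new to the reader, outside a set of points of measure $2^{-n}$.
\item At the end of stage $n$, all points and edges know the first $n$ bit positions.
\item The edges of $K_n$ on which a collision occurs in stage $n$ have mass at most $m(C_n)+4\cdot2^{-n}$.
\end{enumerate}
\end{lem}

\begin{proof}
We maintain $\partial(K_n,K_n)\le2^{-n}$ at the start of stage $n$. This is trivial for $n=0$. Until the change of graph, we take $L=M=K_n$.

In any state there is a finite set $V\subseteq\Gamma$ such that only the points of $xgV$ can know a bit at the site $xg$. The relation generated by $K_n\cup T_0$ is ergodic, and its cost is less than that of $R$. So Lemma \ref{lem:decay} in Appendix \ref{app:decay} provides $g$ such that, with probability as close to one as we like, no point in the component of $x$ knows a bit at $xg$. Choose $r$ reads in this way, one after another. This gives part 1, with premature events of total mass at most $2^{-n}$.

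Next, let every point read the first $n$ bit positions, and all the bits on which the presence of its edges in $K_n$ and $K_{n+1}$ depends. Using (iii), keep the total mass of the premature events below $2^{-n}$. Then flood $K_n$.

Now change the graph. Put $L:=K_n\cap K_{n+1}$ and $N:=K_{n+1}\setminus K_n$. The graph $L$ is a union of colors. Color $N$ according to the bits on which its edges depend, which both endpoints know. The deleted edges take no further part, but for this stage we continue to count them in the graphs $W_b$. From now on we follow the defect $\partial(L,K_n)$. At the time of the change it is at most $\partial(K_n,K_n)$, since fewer components are merged.

Flood $K_{n+1}$ repeatedly. Before each send along $N$, flood $L$ enough times that the premature events in this part of the stage have total mass at most $2^{-n}$. By (i) and (ii), the collisions of the whole stage on edges of $K_n\setminus C_n$ have mass at most the initial defect plus the mass of all premature events. This gives part 3.

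Finally, consider $\partial(K_{n+1},K_{n+1})$. After the change of graph, sends do not increase the corresponding numbers $d_b$, and they attach each new point of $W_b$ to an existing one. Any two points of $W_b$ in the same component of $K_{n+1}$ become connected within $W_b$ after finitely many floods. By dominated convergence, this defect tends to $0$. We stop, after at least one flood, when it is at most $2^{-n-1}$. Part 2 then holds as well.
\end{proof}

\subsection{Proof of Proposition \ref{prop:embed}}

As the model we take $\mB_\infty$, presented with infinitely many colors of mass $1$. We realize the states of Lemma \ref{lem:schedule} one after another. Here this means that the points of $Z$ are given $\mY$-measurable types with the correct measures, and that each color of the state is a model color with the stubs prescribed by the types. There are no tiles. The other model colors are either \emph{unused} or \emph{retired}, and retired edges are never slid. We choose sets $B_n\in\mY$ by a diagonal enumeration, as in Section \ref{sec:real}.

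A read is realized by dividing types in the required proportions. For the first $r$ reads of stage $n$, order the points of each type with those of $B_n$ first, and cut the type into consecutive pieces. At most one piece of each type meets both $B_n$ and its complement. By part 1 of Lemma \ref{lem:schedule}, $B_n$ is then within $2\cdot2^{-n}$ of a union of types.

To realize a send, split the color according to the value of the bit at the sender. The color is a cylinder that does not involve this bit, so the receiving stubs get independent values with the unconditional law of the bit. If a receiving type does not know the bit, it too is a cylinder that does not involve it. So refining this type by the received value gives the correct measures.

In $X$, the bit has its unconditional law on the whole color, and also on the edges whose receivers do not know it. Hence it has this law on the edges with a collision. Among the corresponding stubs of the model, those that received a given value therefore have the same measure as those whose type prescribes that value. We slide the former to the latter.

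At the change of graph, retire the deleted colors. Take the next unused colors, at least one of them, split off the colors needed for $N$, and slide these into place. Retire what is left of them. At the end of stage $n$, split every retired color, at both ends, by the sets $B_0,\dots,B_n$.

Whether a stub has been the receiver in a collision is determined by the type of its point. So the set of such stubs has the same measure in the model as in $X$. An edge that is present at the start of stage $n$, and neither of whose stubs is in this set, is not slid during the stage. By part 3 of Lemma \ref{lem:schedule}, the edges present at the start of the stage that are slid have mass at most $2m(C_n)+8\cdot2^{-n}$, which is summable. Hence almost every model edge is eventually retired, or else remains in use at a fixed position.

The types define a measure preserving map $\pi:Z\to X$ that generates $\mY_\infty$. Suppose that a final edge in use has offset $g$ and goes from $z$ to $z'$. By part 2 of Lemma \ref{lem:schedule}, $\pi(z')=\pi(z)g$. For a retired edge, the colors of either stub record whether the other endpoint lies in each $B_n$. So Lemma \ref{lem:limit} applies, and $\pi$ is an isomorphism of measure spaces.

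By part 1 of Lemma \ref{lem:local} and the summability above, almost every edge of $T$ is the image of a final edge. Since $T$ generates $R$, the map $\pi^{-1}$ carries $R$ onto a subrelation of $\mB_\infty$. \qed

\appendix

\section{A Maximal Inequality}\label{app:max}

The following is a standard type of estimate for likelihood ratios.

\begin{lem}\label{lem:max}
Let $M_0=1,M_1,\dots,M_t$ be a positive supermartingale, and let $D:=-\E\log M_t$. Then $\E\bigl(1-M_t/\max_sM_s\bigr)\le6\sqrt D$.
\end{lem}

\begin{proof}
The process $N_s:=\sqrt{M_s}$ is a supermartingale, and $\E N_t\ge e^{-D/2}$ by Jensen's inequality. So every stopping time $\sigma\le t$ satisfies
\[
\E(N_\sigma-1)^2\le2-2\E N_\sigma\le2-2e^{-D/2}\le D .
\]
Let $N^*:=\max_sN_s\ge1$. Stopping when $N_s$ first reaches $1+u$ gives $\Prb(N^*\ge1+u)\le D/u^2$. Integrating, $\E(N^*-1)\le2\sqrt D$. Also, $\E|N_t-1|\le\sqrt D$. The lemma follows because $1-(N_t/N^*)^2\le2(N^*-N_t)$.
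\end{proof}

\section{Subrelations of Smaller Cost}\label{app:decay}

The convexity argument below is that of Ioana, Kechris and Tsankov \cite{IKT}.

\begin{lem}\label{lem:decay}
Let $R$ be the orbit relation of a nontrivial Bernoulli shift of $\Gamma$, and let $Q$ be an ergodic subrelation of smaller cost. Then, for every finite $V\subseteq\Gamma$,
\[
\inf_{g\in\Gamma}\ \sum_{v\in V}m\{x:(x,xgv)\in Q\}=0 .
\]
\end{lem}

\begin{proof}
Consider the Hilbert space of square integrable fields $\xi$, where $\xi(x)$ is a square summable function on the $Q$-classes in the orbit of $x$. The group acts unitarily by $(U_g\xi)(x):=\xi(xg)$. Let $\xi_0(x)$ be the indicator of the class of $x$, and let $\xi_1:=\sum_{v\in V}U_v\xi_0$. The sum in the lemma equals $\langle U_g\xi_1,\xi_0\rangle$.

Suppose that the infimum is positive. Then the vector of least norm in the closed convex hull of $\{U_g\xi_1\}$ is nonzero and invariant. It assigns square summable weights to the $Q$-classes of each orbit. The classes of maximal weight are finite in number in each orbit, and their union is $Q$-invariant, so it is conull. Hence each orbit consists of a finite number $k$ of $Q$-classes, and $k$ is constant by ergodicity.

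Join each point of a set of measure $\epsilon>0$ to one point of every other $Q$-class in its orbit. This set meets almost every $Q$-class, so these edges and $Q$ generate $R$. Their mass is at most $k\epsilon$. Letting $\epsilon\to0$ shows that the cost of $R$ is at most that of $Q$, which is a contradiction.
\end{proof}

\end{document}
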